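# Persistence of Stationary Points under Total Perturbations: An Exact Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huyen, Yao and Yen studied the Lipschitz-like property and the Robinson stability of the stationary point set map of a smooth program under total perturbations. We consider the more basic question of whether a stationary point survives all small perturbations of the data. We give a necessary and sufficient condition for isolated, arbitrarily degenerate stationary points with a unique multiplier. The data are definable, for instance polynomial or analytic, and the number of constraints is arbitrary. Except in dimension five, the point can be destroyed exactly when the nearby better points and the nearby worse or infeasible points both form contractible sets. In dimension five this rule fails, and we give the correct one. A version for nonunique multipliers is also obtained. As an application, persistence is shown to be algorithmically undecidable, even for quadratic programs with nonnegativity constraints.

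## 1 Introduction

Before asking how fast a stationary point moves when the data of a problem change, one has to know that the perturbed problem still has a stationary point nearby. This is the lower semicontinuity of the stationary point set map, which we call *persistence*. It is one of the main themes of the qualitative theory of quadratic programming [1].

Huyen, Yao and Yen [2, 3] considered smooth programs with one functional constraint, where both the objective and the constraint are perturbed. They obtained conditions for the Lipschitz-like property and for the Robinson stability, and they asked for extensions to several constraints. The Lipschitz-like property implies persistence, but it is much stronger. For canonically perturbed Karush–Kuhn–Tucker (KKT) systems it is even equivalent to strong regularity [4, 5].

Several sufficient conditions for persistence are known:

- strong stability [6];
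- strict local minimality together with a constraint qualification [7], which underlies the characterization of robust isolated calmness at local minimizers [8];
- a nonzero topological degree [9, 10];
- a nontrivial critical group [11].

For isolated fixed points, a nonzero index is also necessary for persistence [12]. In optimization none of the four conditions is necessary, as Section 5 shows.

This paper gives an exact criterion. Restrict the problem to the manifold on which the constraints with positive multipliers are active, and let $d$ be its dimension. Near the stationary point, let $L^-$ be the set of feasible points with a smaller objective value. Let $L^+$ be the set of points that are infeasible or have a larger objective value. For definable data and an isolated stationary point we prove the following.

1. Suppose that the multiplier is unique and $d\ne5$. Then arbitrarily $C^1$-small perturbations can destroy the point if and only if $L^-$ and $L^+$ are both contractible. For $d=5$ the exact criterion involves smooth structures (Theorem 3.1).
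2. Under the Mangasarian–Fromovitz condition alone, the point persists after every addition of auxiliary variables if and only if the set of better feasible points is not contractible (Theorem 3.2).
3. With a unique multiplier and strict complementarity, there is an exact criterion for $C^2$-small perturbations, the class used in [2, 3] (Theorem 3.3).
4. Persistence is undecidable in both topologies (Theorem 4.2).

That noncontractibility forces persistence is a deformation argument of Morse type. The main work lies in the converse, where a topological condition has to be turned into an arbitrarily small perturbation of a constrained problem.

The topological tools are classical. The study of isolated critical points of unconstrained functions through links and cobordisms goes back to Milnor [13] and King [14]. Reineck [15] used cancellation theory to continue gradient flows. Our Lemma 3.1 is assembled from standard theorems in this spirit. The use of auxiliary variables follows the idea of Govindan and Wilson [16] of testing stability in all equivalent games. The encoding of graphs in Section 4 follows Motzkin and Straus [17]. To our knowledge, the criteria for constrained programs and the undecidability theorem are new.

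Section 2 formulates the problem and constructs the link of a stationary point. The criteria are proved in Section 3 and applied to quadratic programming in Section 4. Section 5 compares them with other approaches. The proof of the topological lemma is deferred to Section 6, and Section 7 lists what remains open.

## 2 Preliminaries

We write $B_r$ for the closed ball of radius $r$ centered at the origin, $\Sigma_r$ for its boundary, and $\Sigma=\Sigma_1$. "Smooth" means $C^\infty$. The empty set is not contractible.

For a Lipschitz function $g$, the symbol $\partial g$ denotes the Clarke generalized gradient [18], and $x$ is *critical* if $0\in\partial g(x)$. The map $\partial g$ is upper semicontinuous with compact convex values. For a continuous selection of finitely many $C^1$ functions, $\partial g(x)$ lies in the convex hull of the active gradients, with equality for a maximum. The gradient of a mollification of $g$ is an average of gradients of $g$ at nearby points.

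For $k=1,2$, let $\mathcal W^k$ be the Banach space of $C^k$ maps $w=(f^w,F^w_1,\dots,F^w_m)$ on $B_1\subset\mathbb R^n$. Consider the problem
$$
(P_w)\qquad \text{Minimize } f^w(x)\ \text{ subject to }\ F_i^w(x)\le 0,\quad i=1,\dots,m.
$$
Its stationary point set $S(w)$ consists of the feasible points $x$ for which some $\lambda\in\mathbb R^m_+$ satisfies
$$
\nabla f^w(x)+\sum_i\lambda_i\nabla F^w_i(x)=0,\qquad \lambda_iF_i^w(x)=0\quad(i=1,\dots,m).
$$

Fix $\bar w=(f,F_1,\dots,F_m)$ with feasible set $C$, and suppose that $0\in S(\bar w)$. Inactive constraints play no role, so we assume $f(0)=F_i(0)=0$. The case $m=0$ is allowed.

The origin is **$C^k$-persistent** if, for every neighborhood $V$ of it, $S(w)\cap V\neq\emptyset$ for all $w$ near $\bar w$ in $\mathcal W^k$. Otherwise it is **$C^k$-removable**. We omit the prefix when $k=1$. Both notions depend only on the germ of $\bar w$.

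Equivalently, $C^k$-persistence means lower semicontinuity at the reference point for every finite-dimensional parameterization that is jointly $C^k$ in the variable and the parameter. Indeed, a sequence $w_\nu$ converging fast enough to $\bar w$ lies on the family $\bar w+\sum_\nu\beta_\nu(t)(w_\nu-\bar w)$, where the $\beta_\nu$ are bump functions at $t=1/\nu$ with disjoint supports.

The following hypotheses are in force throughout Sections 2 and 3.

- **(H1)** The map $\bar w$ is $C^1$ and definable in an o-minimal structure [19]. Polynomial, semialgebraic and real analytic germs qualify.
- **(H2)** The Mangasarian–Fromovitz condition holds: some unit vector $e$ satisfies $\langle\nabla F_i(0),e\rangle<0$ for all $i$.
- **(H3)** The origin is an isolated point of $S(\bar w)$.

By (H2), our definition of $S(w)$ agrees near $(\bar w,0)$ with the normal cone definition in [3].

Let $E$ be a definable set with $0\notin E$. By the local conic structure theorem [19], the inclusions of $E\cap\Sigma_r$ and $E\cap B_{r'}$ in $E\cap B_r$ are homotopy equivalences for all small $0<r'\le r$. Homotopy properties of such a set always refer to this *homotopy type at the origin*. It is unchanged by homeomorphisms and deformation retractions of germs at the origin. We put
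$$
L^-=\{x\in C\mid f(x)<0\},\qquad L^+=\{x\mid x\notin C\ \text{ or }\ f(x)>0\}.
$$

Choose $\kappa>0$ and $r_0\in(0,\frac12)$ so that $S(\bar w)\cap B_{r_0}=\{0\}$ and
$$
\langle\nabla F_i,e\rangle<0,\qquad \langle\nabla f+\kappa\nabla F_i,e\rangle<0\qquad\text{on }B_{r_0}\text{ for all }i. \tag{2.1}
$$
Define the exact penalty functions
$$
\theta^w=f^w+\kappa\max\{0,F_1^w,\dots,F_m^w\},\qquad \theta=\theta^{\bar w}.
$$
For $w$ near $\bar w$, *every critical point of $\theta^w$ in $B_{r_0}$ belongs to $S(w)$*. Indeed, (2.1) excludes infeasible critical points, and at a feasible one the formula for $\partial\theta^w$ supplies a multiplier.

The first lemma is a variant of a lemma of Milnor [13].

**Lemma 2.1.** *Let $g_0,\dots,g_m$ be definable $C^1$ functions vanishing at the origin. For all sufficiently small $x\neq0$ the following holds. If $\alpha\in\mathbb R_+^{m+1}$, $\sum_j\alpha_j\nabla g_j(x)=\mu x$, and no two of the numbers $\alpha_jg_j(x)$ have opposite signs, then $\operatorname{sign}\mu=\operatorname{sign}\sum_j\alpha_jg_j(x)$.*

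*Proof.* Otherwise the curve selection lemma gives a definable $C^1$ curve $x(t)\ne0$ of counterexamples with $x(t)\to0$ as $t\downarrow0$. By the monotonicity theorem, for small $t$ we have $\langle x,\dot x\rangle>0$, and $\frac{d}{dt}g_j(x(t))$ has the same sign as $g_j(x(t))$. Multiplying the assumed equation by $\dot x$ gives the asserted equality of signs, a contradiction. $\square$

We decrease $r_0$ so that the conic structure theorem applies to $\{\pm\theta>0\}$ and the next two statements hold for $0<\|x\|\le r_0$. First,
$$
\mu x\in\partial\theta(x)\ \Longrightarrow\ \mu\,\theta(x)>0. \tag{2.2}
$$
This is Lemma 2.1 for the functions $f$ and $f+\kappa F_i$, since $x$ is not critical. Second, if $x\in C$, $\alpha\ge0$, $\lambda\ge0$ and $\lambda_iF_i(x)=0$ for all $i$, then
$$
\Big[\alpha\nabla f(x)+\sum_i\lambda_i\nabla F_i(x)=\mu x,\ \ \mu f(x)\le0\Big]\ \Longrightarrow\ (\alpha,\lambda,\mu)=0. \tag{2.3}
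$$
Here Lemma 2.1 for $f$ and the $F_i$ gives $\operatorname{sign}\mu=\operatorname{sign}\alpha f(x)$, so $\mu=0$. Then $\alpha=0$ because $x$ is not stationary, and $\lambda=0$ by (2.1).

**Lemma 2.2.** *At the origin, $L^-$ and $L^+$ have the homotopy types of $\{\theta<0\}$ and $\{\theta>0\}$, respectively.*

*Proof.* We may assume $m\ge1$. Write $x=y+te$ with $y\perp e$. By (2.1), the functions $\max_iF_i$ and $f+\kappa\max_iF_i$ are strictly decreasing in $t$. Near the origin their zero sets are continuous graphs $t=\gamma(y)$ and $t=\gamma_1(y)$, and $C=\{t\ge\gamma(y)\}$. Raising $t$ to $\max\{t,\gamma(y)\}$ is a deformation retraction of $\{\theta<0\}$ onto $L^-$.

Put $\gamma_2=\min\{\gamma,\gamma_1\}$. Then $\{\theta>0\}\setminus C=\{t<\gamma_2(y)\}$. Also, $\gamma_2=\gamma$ near every $y$ with $f(y+\gamma(y)e)>0$. Hence the map that fixes $L^+\cap C$ and sends $x\notin C$ to $x+(\gamma_2(y)-\gamma(y))e$ is a homeomorphism of germs from $L^+$ onto $\{\theta>0\}$. $\square$

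A sequence of smooth functions $\theta_\nu$ is a *smoothing* of $\theta$ if $\theta_\nu\to\theta$ uniformly on $B_{r_0}$ and
$$
\operatorname{dist}\big(\nabla\theta_\nu(x_\nu),\partial\theta(x)\big)\to0\qquad\text{whenever }x_\nu\to x\text{ in }B_{r_0}.
$$
Mollifications of $\theta$ form a smoothing, and so do termwise convex combinations of two smoothings. We say that a smooth function $g$ satisfies the *radial condition* at $x\ne0$ if
$$
\nabla g(x)=\mu x\ \Longrightarrow\ \mu\, g(x)>0. \tag{R}
$$

**Lemma 2.3.** *Let $(\theta_\nu)$ be a smoothing and $0<\rho\le r_0$. For large $\nu$, the function $\theta_\nu$ satisfies (R) on $\Sigma_\rho$. In particular, $0$ is a regular value of $\phi(\omega)=\theta_\nu(\rho\omega)$ on $\Sigma$. Up to an isotopy of $\Sigma$, the domains*
$$
D_-=\{\phi\le0\},\qquad D_+=\{\phi\ge0\}
$$
*do not depend on the smoothing, on $\rho$, or on the large index $\nu$. They have the homotopy types of $L^-$ and $L^+$.*

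*Proof.* By compactness and (2.2), condition (R) holds for large $\nu$ on any fixed shell $0<\rho_1\le\|x\|\le r_0$. For the same reason it holds there simultaneously for all convex combinations of late terms of two smoothings. A smooth family of functions on $\Sigma$ with regular value $0$ has ambient isotopic sublevel sets. This proves the independence.

At a zero $x\in\Sigma_\rho$ of $\theta$, the set $\partial\theta(x)$ misses the line $\mathbb Rx$ by (2.2). Separation and a partition of unity give $\delta>0$ and a smooth tangent field $X$ on $\Sigma_\rho$ such that $\langle\xi,X(x)\rangle\le-1$ whenever $|\theta(x)|\le\delta$ and $\xi\in\partial\theta(x)$. For large $\nu$ we have $|\theta_\nu-\theta|<\delta/2$, and $\theta_\nu$ also decreases along $X$ in this band.

The flow therefore gives deformation retractions of both $\{\theta<0\}\cap\Sigma_\rho$ and $\{\theta_\nu\le0\}\cap\Sigma_\rho$ onto $\{\theta\le-\delta\}\cap\Sigma_\rho$. The reverse flow treats the positive side. It remains to apply Lemma 2.2. $\square$

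We call $(D_-,D_+)$ the **link** of the stationary point, and write $Y=D_-\cap D_+$.

## 3 The Lower Semicontinuity of the Stationary Point Set Map

Let $\phi$ be any smooth function on $\Sigma$ with regular value $0$, and define $D_\pm$ and $Y$ as above. For $n=1$ regularity means that $\phi$ has no zero. The *cone function* $\hat\phi(s\omega)=s\phi(\omega)$, where $s\geq 0$, is Lipschitz and satisfies (R) at every nonzero point.

We say that $\phi$ is *fillable* if some Lipschitz function $G$ on $\mathbb R^n$ has no critical point and equals $\hat\phi$ outside a bounded set. Replacing $G$ by $\varepsilon G(\cdot/\varepsilon)$ makes this set as small as we wish.

We will use the following gluing rule. *If two smooth functions agree on $\Sigma_\rho$ and satisfy (R) there, then the function equal to one of them inside $\Sigma_\rho$ and to the other outside has no critical point on $\Sigma_\rho$.* Indeed, the two gradients have the same tangential part. If that part vanishes, they are nonzero multiples of $x$ of the same sign.

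The next lemma is proved in Section 6.

**Lemma 3.1.** *The function $\phi$ is fillable if and only if $D_-$ is contractible and one of the following holds:*

(a) *$n\le4$;*

(b) *$n=5$ and some diffeomorphism $D_-\to D_+$ fixes $Y$ pointwise;*

(c) *$n\ge6$ and $D_+$ is simply connected.*

*If $\phi$ is fillable, then $D_+$ is contractible too.*

In particular, fillability is a property of the link. We first show that it is necessary for removability.

**Proposition 3.1.** *If the origin is removable, then its link is fillable.*

*Proof.* There are $\rho\in(0,r_0/2)$ and $w_\nu\to\bar w$ in $\mathcal W^1$ with $S(w_\nu)\cap B_{2\rho}=\emptyset$. For large $\nu$, the function $\theta^{w_\nu}$ has no critical point in $B_{2\rho}$. Mollify it with a radius smaller than $1/\nu$, and so small that the result $\theta_\nu$ has no critical point in $B_\rho$.

If $x_\nu\to x$, the pieces of $\theta^{w_\nu}$ that are active within $1/\nu$ of $x_\nu$ eventually correspond to pieces of $\theta$ that are active at $x$. So $(\theta_\nu)$ is a smoothing of $\theta$. For large $\nu$, extend $\theta_\nu|_{B_\rho}$ by $\hat\phi(x/\rho)$, where $\phi=\theta_\nu(\rho\,\cdot)$. By Lemma 2.3 and the gluing rule, the extension has no critical point. Hence $\phi$ is fillable. $\square$

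For the converse, the difficulty is that a filling comes with no bound on its gradient and takes no account of the constraints. We therefore relax the constraints slightly and flatten the objective before inserting the filling.

**Proposition 3.2.** *If $\nabla f(0)=0$ and the link is fillable, then the origin is removable. If, in addition, $m=0$, $f$ is $C^2$ and $\nabla^2f(0)=0$, then the origin is $C^2$-removable.*

*Proof.* Fix $r\in(0,r_0/2)$.

*Step 1: relaxing the constraints.* There is $b\in(0,r)$ such that the system
$$
\begin{gathered}
r\le\|x\|\le r_0,\qquad F_i(x)\le b\ \text{ for all }i,\qquad \alpha>0,\qquad\lambda\ge0,\qquad \lambda_i=0\text{ if }F_i(x)<0,\\
\alpha\nabla f(x)+\sum_i\lambda_i\nabla F_i(x)=\mu x,\qquad \mu f(x)\le0
\end{gathered}\tag{3.1}
$$
has no solution. Otherwise, normalize $(\alpha,\lambda,\mu)$ and let $b\downarrow0$. A cluster point contradicts (2.3).

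*Step 2: inserting a filling.* Choose $\rho\in(0,r/2)$ such that all $F_i<b$ on $B_{2\rho}$. Let $\beta$ be a smooth function with values in $[0,1]$, equal to $1$ near $B_\rho$ and supported in $\operatorname{int}B_{2\rho}$. Let $\theta_\nu$ be mollifications of $\theta$.

The generalized gradient of $\theta+\beta(\theta_\nu-\theta)$ lies in
$$
(1-\beta)\partial\theta+\beta\nabla\theta_\nu+(\theta_\nu-\theta)\nabla\beta .
$$
By compactness, for large $\nu$ this function has no critical point with $\rho\le\|x\|\le r_0$. It also satisfies (R) on $\Sigma_\rho$.

Replace it in $B_\rho$ by the cone function of its boundary values, and replace that cone function near the origin by a filling. We obtain a Lipschitz function $G$ that has no critical point in $B_{r_0}$ and equals $\theta$ outside a compact subset of $\operatorname{int}B_{2\rho}$.

*Step 3: flattening the objective.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\sigma\in(0,1)$ put
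$$
\chi_\sigma(x)=\sigma+(1-\sigma)\chi(\|x\|/r),\qquad \Phi=\chi_\sigma f+\sigma(G-f).
$$
We claim that no $x\in B_{r_0}$ and $\lambda\ge0$ satisfy
$$
0\in\partial\Phi(x)+\sum_i\lambda_i\nabla F_i(x),\qquad F_i(x)\le b,\qquad\lambda_i(F_i(x)-b)=0\quad\text{for all }i. \tag{3.2}
$$

Suppose first that $\|x\|<r$, so that $\Phi=\sigma G$ near $x$. If all $F_i(x)<b$, then (3.2) makes $x$ critical for $G$, which is impossible. If some $F_i(x)=b$, then $x\notin B_{2\rho}$ and $G=f+\kappa\max_iF_i$ near $x$. By (2.1), every vector on the right of the inclusion in (3.2) has a negative scalar product with $e$. This is again impossible.

Suppose next that $\|x\|\ge r$. Near $x$ we have $G-f=\kappa\max\{0,F_1,\dots,F_m\}$. So (3.2) yields a solution of (3.1) with
$$
\alpha=\chi_\sigma(x),\qquad \mu=-\frac{(1-\sigma)\chi'(\|x\|/r)}{r\|x\|}\,f(x).
$$
This proves the claim for every $\sigma\in(0,1)$.

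*Step 4: smoothing and estimating.* Let $p$ be a mollification of $G-f$, and put
$$
w=(\chi_\sigma f+\sigma p,\ F_1-b,\dots,F_m-b).
$$
If the mollification radius is small, then $S(w)\cap B_{r_0}=\emptyset$. Otherwise the multipliers, which are bounded by (2.1), would give a solution of (3.2) in the limit.

Since $f(0)=0$, there is a constant $c$ independent of $r$ and $\sigma$ such that
$$
\|w-\bar w\|_{C^1}\le c\Big(\max_{B_{2r}}\|\nabla f\|+r+\sigma\|G-f\|_{\rm Lip}\Big).
$$
The norms are taken on a fixed neighborhood of $B_{r_0}$, and $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. The function $G$ does not depend on $\sigma$. Choosing first $r$ and then $\sigma$, we make the right-hand side arbitrarily small. So the origin is removable.

Under the additional assumptions, $G-f$ is supported in $B_{2\rho}$. Fix one mollification $p$, supported in $\operatorname{int}B_r$, such that $f+p$ has no critical point in $B_r$. As in Step 3, the function $\chi_\sigma f+\sigma p$ has no critical point in $B_{r_0}$ for any $\sigma$. Its $C^2$ distance from $f$ is at most
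$$
c\max_{B_{2r}}\|\nabla^2f\|+\sigma\|p\|_{C^2},
$$
which can again be made arbitrarily small. $\square$

Now suppose that the multiplier $\bar\lambda$ of the origin is unique. Put
$$
I_+=\{i\mid\bar\lambda_i>0\},\quad I_0=\{i\mid\bar\lambda_i=0\},\quad M=\{x\mid F_i(x)=0,\ i\in I_+\},\quad d=n-|I_+|.
$$
By Kyparisis [20], uniqueness means that the gradients $\nabla F_i(0)$, $i\in I_+$, are linearly independent, and that some vector orthogonal to them has a negative scalar product with each $\nabla F_i(0)$, $i\in I_0$.

Choose linear coordinates $x=(y,z)$, with $y\in\mathbb R^d$, such that $\nabla_zF_{I_+}(0)$ is invertible. For $w$ near $\bar w$ in $\mathcal W^k$, the equations $F^w_{I_+}(y,z)=0$ define $z=\zeta_w(y)$ on a fixed neighborhood, and $\zeta_w$ depends continuously on $w$ in the $C^k$ norm. The *reduced problem* has the data
$$
w^\flat(y)=(f^w,F^w_{I_0})(y,\zeta_w(y)).
$$

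**Lemma 3.2.** *The datum $\bar w^\flat$ satisfies (H1)–(H3), and its objective has zero gradient at the origin. The origin is $C^k$-removable for $\bar w$ if and only if it is $C^k$-removable for $\bar w^\flat$.*

*Proof.* Hypotheses (H1) and (H2) follow from the remarks above. The gradient vanishes because $\nabla f(0)$ is normal to $M$.

A point $y$ is stationary for $w^\flat$ exactly when $(y,\zeta_w(y))$ solves the KKT system in which the constraints indexed by $I_+$ are treated as equations. In this system and in the original one, the multipliers tend to $\bar\lambda$ as $(x,w)\to(0,\bar w)$. For the original system this follows from (H2) and uniqueness. For the other one, (H2) for $\bar w^\flat$ gives $\lambda_{I_0}\to0$, and linear independence then gives $\lambda_{I_+}\to\bar\lambda_{I_+}$.

Since $\bar\lambda_{I_+}>0$, the two systems have the same solutions near $(0,\bar w)$. This gives (H3). The last assertion follows because $w\mapsto w^\flat$ is continuous, and every small perturbation of $\bar w^\flat$ is obtained by adding small functions of $y$ to $f$ and $F_{I_0}$. $\square$

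We apply Propositions 3.1 and 3.2 to the reduced problem, and then use Lemmas 2.3 and 3.1. If $d=0$, the origin is persistent and $L^-\cap M$ is empty near it. We have proved our main result.

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and that the multiplier is unique. Then the origin is removable if and only if $L^-\cap M$ is contractible and one of the following holds:*

(a) *$d\le4$;*

(b) *$d=5$, and the link of the reduced problem admits a diffeomorphism $D_-\to D_+$ that fixes $Y$ pointwise;*

(c) *$d\ge6$ and $L^+\cap M$ is simply connected.*

*In particular, for $d\neq5$ the origin is persistent if and only if at least one of the sets $L^-\cap M$ and $L^+\cap M$ is not contractible.*

With a single constraint the multiplier is always unique, so all three cases distinguished in [3] are covered. One takes $M=\{F_1=0\}$ if the multiplier is positive, and $M=\mathbb R^n$ otherwise.

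**Corollary 3.1.** *Let $h$ be a definable $C^1$ function with an isolated critical point at $0\in\mathbb R^n$, and let $h(0)=0$. Let $\psi(z)=\sum_{j=1}^5z_j^{q}$ with $q\in\{2,4\}$. Then the origin is removable for $h(y)+\psi(z)$ if and only if $\{h<0\}$ is contractible.*

*Proof.* Shrinking $z$ to zero is a deformation retraction of $\{h+\psi<0\}$ onto $\{h<0\}$. By Theorem 3.1(c), it suffices to show that $\{h+\psi>0\}$ is simply connected.

A loop or a pair of points in this open set, close to the origin, can be moved off $\{z=0\}$ by general position. Push $z$ radially outward until $\psi(z)$ equals a small constant that exceeds $|h|$ on a ball containing all the $y$-components. Then shrink $y$ to zero. This deformation stays in $\{h+\psi>0\}$ and near the origin. It ends in a $4$-sphere, which is simply connected. $\square$

Next we allow nonunique multipliers. For $l\ge0$, consider the equivalent problem
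$$
(P^{(l)})\qquad\text{Minimize } f(x)+\|v\|^2\ \text{ subject to }\ F_i(x)\le0\ \ (i=1,\dots,m),\quad v\in\mathbb R^l .
$$

**Theorem 3.2.** *Suppose that (H1)–(H3) hold and that $\bar w$ is $C^2$. The origin is persistent for every problem $(P^{(l)})$ if and only if $L^-$ is not contractible. If $L^-$ is contractible, the origin can be removed from $(P^{(n+5)})$ by perturbing the objective only.*

*Proof.* The set of better feasible points of $(P^{(l)})$ has $L^-$ as a deformation retract. If $L^-$ is not contractible, persistence follows from Proposition 3.1 and Lemmas 2.3 and 3.1.

Suppose that $L^-$ is contractible. For small $\tau>0$ consider the Moreau envelope
$$
h(y)=\min\Big\{f(x)+\frac1{2\tau}\|x-y\|^2\ \Big|\ x\in C\cap B_{r_0}\Big\}.
$$
By (H2), the sum of $f$ and the indicator function of $C$ is strongly amenable at the origin. Hence [21, Propositions 13.32 and 13.37] give the following facts near the origin. The minimizer $P(y)$ is unique and continuous, with $P(0)=0$. The function $h$ is $C^1$, with $\nabla h(y)=(y-P(y))/\tau$. Finally, for $(x,y)$ near zero,
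$$
x=P(y)\iff (y-x)/\tau\in\nabla f(x)+N_C(x). \tag{3.3}
$$
So $h$ is a definable $C^1$ function with an isolated critical point at the origin.

We have $L^-\subset\{h<0\}$. If $h(y)<0$, the segment from $y$ to $P(y)$ stays in $\{h<0\}$ and ends in $L^-$. Therefore $\{h<0\}$ is contractible.

By Corollary 3.1, there are arbitrarily $C^1$-small functions $p$ such that $h(y)+\|z\|^2+p(y,z)$, with $z\in\mathbb R^5$, has no critical point in a fixed neighborhood of the origin. By (3.3), the problem
$$
\text{Minimize } f(x)+\frac1{2\tau}\|x-y\|^2+\|z\|^2+p(y,z)\ \text{ subject to }x\in C
$$
has no stationary point in a fixed neighborhood of the origin. The substitution $v=((y-x)/\sqrt{2\tau},z)$ turns it into a small perturbation of $(P^{(n+5)})$. $\square$

Finally we turn to $C^2$ perturbations. Suppose that $\bar w$ is $C^2$, that the multiplier is unique, and that $I_0=\emptyset$. The reduced problem is then unconstrained; call its objective $g$.

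Put $U=\ker\nabla^2g(0)$ and write $y=(u,v)\in U\times U^\perp$. For $\tilde g$ near $g$ in the $C^2$ norm, the equation $\nabla_v\tilde g(u,v)=0$ defines $v=\xi_{\tilde g}(u)$ on a fixed neighborhood. Set
$$
h_{\tilde g}(u)=\tilde g(u,\xi_{\tilde g}(u)),\qquad h=h_g .
$$
Since $\nabla h_{\tilde g}(u)=\nabla_u\tilde g(u,\xi_{\tilde g}(u))$, the critical points of $\tilde g$ and of $h_{\tilde g}$ correspond to each other. The same formula shows that the definable function $h$ is $C^2$, with $\nabla^2h(0)=0$.

As $\tilde g\to g$ in $C^2$, we have $h_{\tilde g}\to h$ in $C^1$. So $C^2$-removability for $g$ implies removability for $h$. Conversely, if the origin is removable for $h$, it is $C^2$-removable for $h$ by Propositions 3.1 and 3.2. Since $h_{g+p}=h+p$ for $p=p(u)$, it is then $C^2$-removable for $g$. Together with Lemma 3.2, this proves the following result.

**Theorem 3.3.** *Suppose that (H1)–(H3) hold, that $\bar w$ is $C^2$, and that the multiplier is unique and positive on all active constraints. Then the origin is $C^2$-removable if and only if the unconstrained function $h$ satisfies the removability conditions of Theorem 3.1 with $d=\dim U$. For $\dim U\ne5$ this means that $\{h<0\}$ and $\{h>0\}$ are both contractible.*

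## 4 Applications to Quadratic Programming

For a symmetric $n\times n$ matrix $Q$, consider the problem
$$
(QP)\qquad\text{Minimize }\tfrac12x^TQx\ \text{ subject to }\ x\ge0 .
$$
Assume that the origin is its only stationary point, that is, $Q$ is an $R_0$-matrix. Here $\bar\lambda=0$ and $M=\mathbb R^n$.

**Theorem 4.1.** *Let $Q$ be a symmetric $R_0$-matrix of order $n\ne5$. The following assertions are equivalent:*

(a) *the origin is persistent for $(QP)$;*

(b) *$S$ is robustly isolated calm: there are $\ell>0$ and a neighborhood $V$ of the origin such that $\emptyset\neq S(w)\cap V\subset\ell\|w-\bar w\|_{C^1}B_1$ for all $w$ near $\bar w$ in $\mathcal W^1$;*

(c) *the cone $L^-=\{x\ge0\mid x^TQx<0\}$ is not contractible.*

*Proof.* The inclusion in (b) always holds. Otherwise there are nonzero $x_\nu\in S(w_\nu)$ with $x_\nu\to0$ and $\|w_\nu-\bar w\|_{C^1}=o(\|x_\nu\|)$. The multipliers are then $Qx_\nu+o(\|x_\nu\|)$, and the constraint values are $-x_\nu+o(\|x_\nu\|)$. A cluster point of $x_\nu/\|x_\nu\|$ would be a nonzero stationary point of $(QP)$. Thus (a) and (b) are equivalent.

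By Theorem 3.1, it remains to show that $L^+$ is simply connected when $n\ge6$ and $L^-$ is contractible. In this situation $L^+$ is acyclic, by Lemma 2.3 and Alexander duality. It is the complement of the closed cone $E=\{x\ge0\mid x^TQx\le0\}$.

Choose $v$ with $v^TQv>0$. If there is no such vector, then $E=\mathbb R^n_+$, and we take $v=(1,-1,0,\dots,0)$. In both cases $\pm v\notin E$, and every line parallel to $v$ meets $E$ in a convex set. Writing $x=y+tv$ with $y\perp v$, we have $E\subset\{|t|\le c\|y\|\}$ for some $c>0$.

The sets $U_\pm=\{x\mid(x\pm\mathbb R_+v)\cap E=\emptyset\}$ are therefore open, and their union is $L^+$. Each is contractible, since it slides along $\pm v$ onto the convex set $\{\pm t\ge c\|y\|+1\}$. As $L^+$ is acyclic, the Mayer–Vietoris sequence shows that $U_+\cap U_-$ is nonempty and connected. By van Kampen's theorem, $L^+$ is simply connected. $\square$

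Every finite complex occurs, up to homotopy, as a cone $L^-$ of this kind. Let $\Gamma$ be a graph on $\{1,\dots,n\}$, let $A$ be the adjacency matrix of its complement, and let $\Delta$ be the standard simplex. Put
$$
X_\Gamma=\{u\in\Delta\mid u^TAu=0\},\qquad\Delta_\varepsilon=\{u\in\Delta\mid u^TAu<\varepsilon\}.
$$
Thus $X_\Gamma$ is the clique complex of $\Gamma$.

**Lemma 4.1.** *For $0<\varepsilon\le1/(2n^2)$, the inclusion $X_\Gamma\subset\Delta_\varepsilon$ is a homotopy equivalence.*

*Proof.* For $u\in\Delta_\varepsilon$, the set $J=\{i\mid u_i>1/(2n)\}$ is a clique. The numbers $\max\{u_i-1/(2n),0\}$ have sum at least $1/2$. Normalizing them gives a point $\pi(u)\in X_\Gamma$ that depends continuously on $u$ and satisfies $\pi(u)\le2u$. Hence
$$
\pi(u)^TAu\le2\sum_{i\in J,\ j\notin J}u_iA_{ij}u_j\le u^TAu .
$$
For $u_t=(1-t)u+t\pi(u)$ this gives $u_t^TAu_t\le(1-t^2)u^TAu$. So the homotopy $u_t$ preserves both $\Delta_\varepsilon$ and $X_\Gamma$, and it ends in $X_\Gamma$. $\square$

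**Example 4.1.** Let $Q_\Gamma=2n^2A-\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,\dots,1)^T$. Then $L^-$ is the cone over $\Delta_{1/(2n^2)}$ without its vertex, so it has the homotopy type of $X_\Gamma$.

The matrix $Q_\Gamma$ is an $R_0$-matrix. Indeed, a stationary point $u\in\Delta$ would satisfy $(Au)_i=1/(2n^2)$ on its support. Take $i$ with $u_i\ge1/n$. Since $(Au)_i>0$, some $j$ in the support has $A_{ij}=1$. Then $(Au)_j\ge1/n$, a contradiction.

By Theorem 4.1, for $n\ge6$ the origin is persistent if and only if $X_\Gamma$ is not contractible.

**Example 4.2.** Let
$$
h_\Gamma(x)=\sum_{i,j}A_{ij}x_i^2x_j^2-\sum_ix_i^5 .
$$
At a critical point, $4\sum_jA_{ij}x_j^2=5x_i^3$ whenever $x_i\ne0$. Suppose that $x\neq0$, and take $i$ with $|x_i|$ maximal. Some $j$ has $A_{ij}=1$ and $x_j\ne0$. Then $5|x_i|^3\ge5x_j^3\ge4x_i^2$, so $|x_i|\ge4/5$. Thus the origin is an isolated critical point.

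Shrinking the negative coordinates to zero is a deformation retraction of $\{h_\Gamma<0\}$ onto its part in $\mathbb R^n_+$. On $\mathbb R^n_+\setminus\{0\}$ use the coordinates
$$
u=\frac{(x_1^2,\dots,x_n^2)}{\|x\|^2}\in\Delta,\qquad \varepsilon=\|x\|\sum_iu_i^{5/2}>0 .
$$
Then $\varepsilon$ is comparable to $\|x\|$, and $h_\Gamma(x)=\|x\|^4(u^TAu-\varepsilon)$. The projection of $\{u^TAu<\varepsilon\le\varepsilon_0\}$ onto $\Delta_{\varepsilon_0}$ is a homotopy equivalence. By Lemma 4.1, $\{h_\Gamma<0\}$ has the homotopy type of $X_\Gamma$ at the origin.

Consider the polynomial $h_\Gamma(x)+\sum_{j=1}^5z_j^4$, whose Hessian vanishes at the origin. By Corollary 3.1 and Theorem 3.3, the origin is $C^2$-persistent for it if and only if $X_\Gamma$ is not contractible.

This polynomial is the reduced objective of a quadratically constrained quadratic program. Take the constraints
$$
x_i^2-y_i\le0,\qquad x_iy_i-v_i\le0,\qquad z_j^2-s_j\le0 .
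$$
As objective, take $\sum A_{ij}y_iy_j-\sum y_iv_i+\sum s_j^2$ minus the sum of all the constraint functions. At the origin the constraint gradients are linearly independent and all multipliers equal $1$, so Lemma 3.2 applies.

By a theorem of Novikov, no algorithm decides whether a finite simplicial complex is contractible; see [22, Section 10] and [23, Appendix]. The barycentric subdivision of any finite complex is a clique complex $X_\Gamma$, and $\Gamma$ is computable from the complex. The finitely many graphs with $n\le5$ do not affect decidability. The two examples therefore give the following result.

**Theorem 4.2.** *Consider programs with integer coefficients that have an isolated stationary point at the origin, with linearly independent active constraint gradients. None of the following questions is algorithmically decidable:*

(a) *whether the origin is persistent, or equivalently whether $S$ is robustly isolated calm, for a quadratic program with nonnegativity constraints;*

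(b) *whether the origin is $C^2$-persistent for an unconstrained polynomial of degree five;*

(c) *whether the origin is $C^2$-persistent for a quadratically constrained quadratic program satisfying strict complementarity.*

By (b), undecidability already occurs at an interior point of the one-constraint model of [2, 3].

## 5 Comparison with Other Approaches

For an unconstrained polynomial with an isolated critical point, the degree of the gradient is $1$ minus the Euler characteristic of $L^-$ [24]. The critical groups are the reduced homology groups of $L^-$, shifted by one. So both classical tests see only the homology of $L^-$.

**Example 5.1.** Let $\Gamma$ be the disjoint union of a $4$-cycle and a vertex. Then $X_\Gamma$ is disconnected and has Euler characteristic $1$. The origin is persistent for $h_\Gamma$, although the degree is zero.

Now let $X_\Gamma$ be acyclic but not simply connected, for instance a spine of the punctured Poincaré homology sphere. All critical groups of $h_\Gamma$ vanish, and the origin is still persistent.

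The additional conditions in Theorem 3.1(b) and (c) cannot be dropped. To see this, note that every splitting of $\Sigma$ into two smooth domains with a common boundary occurs as a link. Up to isotopy it is given by the signs of a polynomial $\phi$ with regular value $0$ on $\Sigma$. The function $f(x)=\|x\|^3\phi(x/\|x\|)$ is semialgebraic and $C^2$, and it has an isolated critical point with this link.

**Example 5.2.** Let $n\ge6$. Following Newman [25], let $D_+$ be a smooth regular neighborhood in $\Sigma$ of an acyclic $2$-complex that is not simply connected. By general position and Alexander duality, $D_-$ is contractible. The origin is persistent by Theorem 3.1(c). By Theorem 3.2, it becomes removable once auxiliary variables are added.

**Example 5.3.** Akbulut [26] constructed a compact contractible $4$-manifold with an involution of its boundary that extends to no diffeomorphism of the manifold. Two copies glued by this involution form the standard $4$-sphere; see also [27]. Hence $\Sigma\subset\mathbb R^5$ splits into two contractible domains that admit no diffeomorphism fixing their common boundary. The corresponding critical point is persistent by Theorem 3.1(b), although $L^-$ and $L^+$ are both contractible.

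The class of perturbations also matters. If only the coefficients of a quadratic program vary, as in [1] and [3, Section 4], lower semicontinuity is a first-order statement over the reals. It is then decidable by Tarski's theorem. The same is true of the $Q$-matrix property, for which Naiman and Stone [28] gave a homological test.

Theorem 4.2 therefore shows that, for some graph $\Gamma$, the stationary point of Example 4.1 survives all small changes of the coefficients but is destroyed by arbitrarily $C^1$-small perturbations. It also shows that no effective system of rank, determinant or sign conditions can characterize persistence in all dimensions.

## 6 Appendix

We use the following classical facts.

- **(T1)** Any two equally oriented smooth embeddings of the closed $k$-ball in the $k$-sphere are ambient isotopic [29, Chapter 8].
- **(T2)** For $k\le3$, a compact contractible smooth domain in the $k$-sphere is diffeomorphic to a ball. For $k=3$ its boundary is a $2$-sphere, and this is Alexander's theorem [30, Theorem 1.1].
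- **(T3)** Every smooth homotopy $5$-sphere is diffeomorphic to the standard one [31, Section 9].
- **(T4)** Let $W$ be a compact smooth cobordism of dimension at least six between manifolds with boundary $W_-$ and $W_+$, with a given product structure on its side boundary. If $W$ is simply connected and both inclusions $W_\pm\subset W$ are homotopy equivalences, then the product structure extends to $W$. This is the relative h-cobordism theorem [32]; see also [31].

*Proof of Lemma 3.1.* Choose $\delta>0$ and identify $\{|\phi|\le2\delta\}$ with $Y\times[-2\delta,2\delta]$ so that $\phi$ is the second coordinate. The set
$$
W=\{x\in B_1\mid|\hat\phi(x)|\le\delta\}
$$
is a compact manifold with corners. It is star-shaped, hence contractible. Its faces are
$$
W_0=Y\times[-\delta,\delta],\qquad W_\pm=B_1\cap\{\hat\phi=\pm\delta\}.
$$
Radial projection, followed by a stretching of the collar, identifies $W_\pm$ with $D_\pm$ and sends $(y,\pm\delta)$ to $y\in Y$.

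*Necessity.* Let $G$ be a filling that equals $\hat\phi$ near $\partial W$. A partition of unity gives a smooth field $X$ on $W$ such that $\langle\xi,X(x)\rangle>0$ for all $\xi\in\partial G(x)$, and such that $X$ is the unit collar field on $W_0$.

The function $G$ increases along $X$ at a uniform rate. So every trajectory enters through $W_-$ and leaves through $W_+$, transversally and in finite time. Hence $W_\pm$ are deformation retracts of $W$, and $D_\pm$ are contractible. The trajectories also define a diffeomorphism $W_-\to W_+$ that sends $(y,-\delta)$ to $(y,\delta)$. This gives a diffeomorphism $D_-\to D_+$ fixing $Y$.

*Sufficiency for $n\le4$.* By (T1) and (T2), an isotopy of $\Sigma$ carries $D_-$ to a hemisphere. Transport $\phi$ by this isotopy. Then interpolate linearly to a linear function with the same signs. We obtain a smooth family $\phi_s$, $\frac12\le s\le1$, of functions with regular value $0$, where $\phi_1=\phi$ and $\phi_{1/2}$ is linear and nonzero.

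Put $G(s\omega)=s^q\phi_s(\omega)$ on the shell $\frac12\le s\le1$. At the critical points of $\phi_s$, the values $|\phi_s|$ are bounded away from zero, uniformly in $s$. For large $q$, the radial derivative $s^{q-1}(q\phi_s+s\,\partial_s\phi_s)$ has the sign of $\phi_s$ at these points. So $G$ satisfies (R) on the shell.

Extend $G$ inward and outward by the cone functions of its boundary values. The inner extension is a nonzero linear function. By the gluing rule, $G$ is a filling.

*Sufficiency for $n\ge5$.* Put $W'=W_-\times[-\delta,\delta]$. It suffices to find a diffeomorphism $W\to W'$ that extends the product structure of $W_0$ and maps $W_\pm$ onto $W_-\times\{\pm\delta\}$.

Indeed, let $G$ be its second component on $W$, and let $G=\hat\phi$ outside $W$. The two pieces agree on $\partial W$, and neither has a critical point. On $W_0$ both have derivative $1$ along the collar field. On $W_\pm$ their gradients are positive multiples of each other. So $G$ is a filling.

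Let $n\ge6$. By Alexander duality $D_+$ is acyclic. Being simply connected, it is contractible. Thus $W$, $W_-$ and $W_+$ are all contractible, and (T4) gives the diffeomorphism.

Let $n=5$. Hypothesis (b) gives diffeomorphisms between the corresponding faces of $W$ and $W'$ that agree on the corners. Using collars, extend them to a diffeomorphism $\Psi$ between neighborhoods of $\partial W$ and $\partial W'$.

Choose a smooth radial graph in $\operatorname{int}W$, close to $\partial W$. It bounds a smooth ball $Z$, and we may assume that $W\setminus\operatorname{int}Z$ lies in the domain of $\Psi$. The compact manifold $Z'=W'\setminus\Psi(W\setminus Z)$ is obtained from $W'$ by removing a topological collar, so it is contractible.

Gluing $Z$ to $Z'$ by $\Psi|_{\partial Z}$ gives a homotopy $5$-sphere. By (T3) and (T1), we may identify it with the standard sphere so that $Z$ and $Z'$ are the two hemispheres. Reflection in the equator is then a diffeomorphism $Z\to Z'$ that agrees with $\Psi$ on $\partial Z$. By the uniqueness of collars, it can be adjusted to join $\Psi$ smoothly. This gives the required diffeomorphism $W\to W'$. $\square$

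## 7 Conclusions

We have characterized the isolated stationary points with a unique multiplier that survive all small total perturbations of a definable program. No second-order nondegeneracy is assumed. The answer depends on homotopy types, and in dimension five on smooth structures. It cannot be computed by any algorithm, even for quadratic programs.

Three cases remain open:

- For nonunique multipliers, our criterion is exact only when auxiliary variables are allowed.
- For $C^2$ perturbations with weakly active constraints, we have only sufficient conditions for persistence.
- Nonisolated stationary points, such as the circle in [3, Example 4.2], have not been treated.
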